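# A Short Convergence Proof for Generalized Bundle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem for Frangioni's generalized Bundle methods, which minimize a finite convex function using a general convex stabilizing term. Under the original rules, a run with positive tolerance stops unless its values tend to $-\infty$. For f-regular functions the values tend to the infimum, either in one run with zero tolerance, if the stabilizing term is differentiable at the origin, or along restarts with vanishing tolerance and stabilization. Null Steps are handled by Dini's theorem, or by a Frank-Wolfe estimate when cuts are discarded indefinitely. Optimality follows from one convexity inequality. The same inequality shows that f-regularity is unnecessary for terms $tD(d/t)$ with $D$ even and differentiable at the origin, provided that Serious Steps move to the trial point.

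**Keywords:** NonDifferentiable Optimization, Bundle methods, Dini's theorem

## 0. Introduction

Bundle methods stabilize the Cutting Plane algorithm [Ke60] by charging a cost $D_t(d)$ for a displacement $d$ from the current point. Frangioni [Fr98] showed that very little needs to be assumed about this cost, so that one theory covers penalties, trust regions and their combinations. His main convergence result is given in three statements [Fr98 - Theorems 3.17, 3.20 and 3.19], which are the three parts of our Theorem 3.2.

The proof in [Fr98] constructs a dual of the minimization problem, relates the primal and dual solutions of the subproblems, and then bounds in turn the aggregate subgradients, the steps and the answers of the black box. The journal version [Fr02] extends the theory within the same primal-dual framework. These are the closest earlier proofs, and the only ones known to us at this level of generality. The analyses of the proximal Bundle method in [CL93] [DG23] [LZ26] rely on the stabilizing term being quadratic.

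Our main simplification is to follow the *models* instead of the solutions of the subproblems. While cuts accumulate, the models increase to a continuous function that agrees with the objective at all trial points. By Dini's theorem, the error of the model at the trial point tends to zero, and no subgradient has to be estimated. To obtain optimality, we then evaluate the subproblem on the segment joining the current point to a better one. Duality enters only where the algorithm itself is phrased in dual terms, that is, in the stopping test and in aggregation.

The tools are classical. Uniform convergence of monotone polyhedral approximations appears in the analysis of Stochastic Decomposition [HS91]. The segment argument is standard for the quadratic term [Ru06 - Lemma 7.12] [DG23]. The model error is studied independently of the descent test in [Fr98] and [LZ26]. For aggregation we use the Frank-Wolfe estimate [FW56], as outlined in [Fr98 - §3] and carried out for differentiable conjugates in [Fr02]; see also [Li24].

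The algorithm and its hypotheses are recalled in §1. The whole proof consists of two observations in §2 and of one lemma and the theorem in §3. Variants and a comparison with the original proof are given in §4, and §5 concludes.

We write $zd$ for the scalar product, $S_l(f)=\{y: f(y)\le l\}$ for a level set, and $D^*(z)=\sup_d\{zd-D(d)\}$ for the conjugate.

## 1. Overview of the method

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex; $\inf\varphi$ may be unattained or $-\infty$. A *cut* is an affine function lying below $\varphi$. At iteration $k$ the method holds a current point $x_k$, a parameter $t_k>0$ and a nonempty finite set of cuts $\beta_k$, the Bundle. The maximum of these cuts is the *model* $\varphi_k\le\varphi$. The constants $m\in(0,1)$, $\mu\ge1$ and $\varepsilon\ge0$ are fixed.

> **Bundle Algorithm (iteration $k$)**
>
> 1. Find a minimizer $y_k=x_k+d_k$, the *trial point*, of
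> $$F_k(y)=\varphi_k(y)+D_{t_k}(y-x_k).$$
> 2. Among the convex combinations $a(y)=\varphi(x_k)-\sigma+z(y-x_k)$ of the cuts in $\beta_k$, find one minimizing $\sigma+D_{t_k}^*(-z)$. This is the *aggregate cut* $a_k$, with data $(\sigma_k,z_k)$.
> 3. Stop if $\sigma_k+\mu D_{t_k}^*(-z_k)\le\varepsilon$.
> 4. Either move the current point (Serious Step, SS) or set $x_{k+1}=x_k$ (Null Step, NS). Update the Bundle and $t$.

In [Fr98] the test comes after the move, which can only improve the point returned. When called at $y_k$, the black box gives the cut $\ell_k(y)=\varphi(y_k)+g_k(y-y_k)$, with $g_k\in\partial\varphi(y_k)$. We will work with three numbers:
$$p_k=\varphi(x_k)-\varphi_k(y_k),\qquad \delta_k=\varphi(x_k)-F_k(y_k),\qquad e_k=\varphi(y_k)-\varphi_k(y_k).$$
They are the predicted decrease ($-v^*$ in [Fr98]), the predicted decrease net of stabilization, and the model error.

The functions $D_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are closed and convex. The following properties are always assumed.

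**P1)** $D_t\ge0$ and $D_t(0)=0$.

**P2)** For $l>0$, $S_l(D_t)$ is a compact neighbourhood of $0$.

**P3)** Either $D_t(d)/\|d\|\to\infty$ as $\|d\|\to\infty$, or every Bundle contains a constant cut.

**P4)** $D_t$ is nonincreasing in $t$.

The second alternative in P3 is [Fr98 - Assumption 3.2]. Under either one, *each $F_k$ has compact level sets*: in the first case $\varphi_k$ has an affine minorant, and in the second it is bounded below and P2 applies.

The next two properties, and f-regularity, are assumed only where stated.

**P5)** $D_t(d)\to0$ as $t\to\infty$, for every $d$.

**P6)** Each $D_t$ is differentiable at $0$ (with gradient $0$, by P1).

We call $\varphi$ *f-regular* if, for every $l>\inf\varphi$ and every $L$, the distance to $S_l(\varphi)$ is bounded on $S_L(\varphi)$. In [Fr98] this is also required for $l=\min\varphi$, a case we do not need.

A run obeys the following rules.

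**R1)** $t_k\ge\tau$ for a fixed $\tau>0$.

**R2)** At a SS, $\varphi(x_{k+1})\le\varphi(x_k)-mp_k$.

If the run is infinite and has only finitely many SS, then in addition:

**R3)** $\varphi(y_k)>\varphi(x_k)-mp_k$ for all large $k$.

**R4)** For all large $k$, $t_k$ equals a constant $t$ and $\ell_k\in\beta_{k+1}$.

**R5)** Either (a) only finitely many iterations remove cuts, or (b) $D_t^*$ is finite and differentiable, and $\varphi_{k+1}\ge a_k$ for all large $k$.

Rules R1-R4 express [Fr98 - 3.i-3.v], and R5 covers both β-strategies admitted there. The *monotone* strategy, used for the quadratic term, keeps $a_k$ or all the cuts that form it, so it satisfies (b). The *strictly monotone* strategy, used for general terms, requires $p_k\ge0$ to drop by a fixed positive amount between removals, so it satisfies (a).

The displayed inequality in [Fr98 - Definition 3.16] has the opposite sign, but the text following it uses the meaning just given. The correction is necessary. Take $\varphi(y)=|y|$, $x_k=1$ and a trust region of radius $3$. The printed inequality would let the Bundles $\{0,y\}$ and $\{0,-y\}$ alternate forever, with trial points $-2$ and $2$.

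## 2. Basic relationships

Since $F_k(y_k)\le F_k(x_k)\le\varphi(x_k)$, we have
$$0\le\delta_k\le\delta_k+D_{t_k}(d_k)=p_k. \tag{1}$$
In particular, $\varphi(x_k)$ is nonincreasing. The first observation translates steps 2 and 3 into primal terms.

**Observation 2.1:** *$y_k$ minimizes $a_k+D_{t_k}(\cdot-x_k)$, and $a_k(y_k)=\varphi_k(y_k)$. Moreover $\delta_k=\sigma_k+D_{t_k}^*(-z_k)$, both terms being nonnegative. Hence the quantity tested in step 3 lies between $\delta_k$ and $\mu\delta_k$.*

**Proof:** every combination $a$ in step 2 satisfies
$$\varphi(x_k)-\sigma-D_{t_k}^*(-z)=\inf_y\{a(y)+D_{t_k}(y-x_k)\}\le a(y_k)+D_{t_k}(d_k)\le F_k(y_k).$$
As $\varphi_k$ is finite everywhere, optimality of $y_k$ reads $0\in\partial\varphi_k(y_k)+\partial D_{t_k}(d_k)$ [Ro70 - Theorem 23.8]. Thus some convex combination of the cuts active at $y_k$ has $-z\in\partial D_{t_k}(d_k)$, and makes both inequalities tight. So does $a_k$, which maximizes the left side. Finally, $\sigma_k\ge0$ because $a_k\le\varphi$, and $D_{t_k}^*\ge0$ because $D_{t_k}(0)=0$. ♦

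The second observation explains why a small $\delta_k$ is useful.

**Observation 2.2:** *for every $u\in\mathbb R^n$ and $s\in(0,1]$,*
$$s\,\big(\varphi(x_k)-\varphi(u)\big)\le\delta_k+D_{t_k}\big(s(u-x_k)\big). \tag{2}$$

**Proof:** by $\varphi_k\le\varphi$ and convexity,
$$\varphi(x_k)-\delta_k\le F_k\big(x_k+s(u-x_k)\big)\le(1-s)\varphi(x_k)+s\varphi(u)+D_{t_k}\big(s(u-x_k)\big).\qquad ♦$$

## 3. Convergence

We begin with the Null Steps. Recall Dini's theorem: a monotone sequence of continuous functions that converges pointwise to a continuous function converges uniformly on every compact set.

**Lemma 3.1:** *in an infinite run with finitely many SS, $e_k\to0$. Rule R3 is not needed for this.*

**Proof:** choose $h$ so large that, for $k\ge h$, we have $x_k=x$, $D_{t_k}=D$ and $\ell_k\in\beta_{k+1}$. We may also assume that from $h$ on no cut is removed in case (a) of R5, and that $\varphi_{k+1}\ge a_k$ in case (b).

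*Case (a).* The models increase to a function $\psi\le\varphi$, which is finite and convex, hence continuous. Since $F_h(y_k)\le F_k(y_k)\le\varphi(x)$, all the $y_k$ lie in one compact level set $C$ of $F_h$. Since $\ell_k\le\psi\le\varphi$, we have $\psi(y_k)=\varphi(y_k)$. By Dini's theorem,
$$0\le e_k=\psi(y_k)-\varphi_k(y_k)\le\max_C\,(\psi-\varphi_k)\to0 .$$

*Case (b).* The sum of $D(\cdot-x)$ and an affine function of slope $z$ has the unique minimizer $Y(z)=x+\nabla D^*(-z)$, and $Y$ is continuous [Ro70 - Theorem 23.5, Corollary 25.5.1]. By Observation 2.1, $y_k=Y(z_k)$ and $(\ell_k-a_k)(y_k)=e_k$. For $s\in[0,1]$ put $w_k=Y(z_k+s(g_k-z_k))$. From $\varphi_{k+1}\ge a_k+s(\ell_k-a_k)$ we get
$$\min F_{k+1}\ge a_k(w_k)+D(w_k-x)+s(\ell_k-a_k)(w_k)\ge\min F_k+s(\ell_k-a_k)(w_k),$$
that is,
$$\delta_k-\delta_{k+1}\ge s\,\big[\,e_k+(g_k-z_k)(w_k-y_k)\,\big]. \tag{3}$$
Taking $s=0$ shows that $\delta_k$ is nonincreasing, so the left side tends to $0$. The $z_k$ are bounded, because $a_k\le\varphi$ and $\sigma_k\le\delta_h$ give $z_kd\le\varphi(x+d)-\varphi(x)+\delta_h$ for every $d$. Hence the $y_k=Y(z_k)$ are bounded, and so are the $g_k$, since $\varphi$ is Lipschitz on bounded sets. Given $\eta>0$, uniform continuity of $Y$ on bounded sets yields an $s>0$ with $|(g_k-z_k)(w_k-y_k)|\le\eta$ for all $k\ge h$. Then (3) gives $\limsup e_k\le\eta$. ♦

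We can now prove the main result.

**Theorem 3.2:** *assume P1-P4 and R1-R5.*

*(i) In an infinite run, either $\varphi(x_k)\to-\infty$ or $\liminf\delta_k=0$. In particular, if $\varepsilon>0$ then either the algorithm stops or $\varphi(x_k)\to-\infty$.*

*(ii) Let $\varphi$ be f-regular, let P6 hold and let $\varepsilon=0$. Then either the algorithm stops at a minimizer or $\varphi(x_k)\to\inf\varphi$.*

*(iii) Let $\varphi$ be f-regular and let P5 hold. Consider runs with parameters $\tau_i\to\infty$ and $\varepsilon_i\to0$, all started in one level set of $\varphi$ (for instance, each where the previous one ended). If the $i$-th run stops at $\hat x_i$, then $\varphi(\hat x_i)\to\inf\varphi$.*

**Proof:** (i) Suppose that the nonincreasing sequence $\varphi(x_k)$ has a finite limit. If there are infinitely many SS, then along them (1) and R2 give
$$m\delta_k\le mp_k\le\varphi(x_k)-\varphi(x_{k+1})\to0 .$$
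Otherwise (1), R3 and Lemma 3.1 give, for large $k$,
$$(1-m)\delta_k\le(1-m)p_k<e_k\to0. \tag{4}$$
Thus $\liminf\delta_k=0$. This is impossible when $\varepsilon>0$, since a failed stopping test implies $\mu\delta_k>\varepsilon$.

For the other two parts, let $\omega_t(r)=\max\{D_t(d):\|d\|_1\le r\}$. By convexity, the maximum is attained at one of the $2n$ vertices of the ball. Hence P5 gives $\omega_t(r)\to0$ as $t\to\infty$, and P6 gives $\omega_t(r)=o(r)$ as $r\to0$.

Fix $l>\inf\varphi$. All the current points lie in one level set. By f-regularity there is a single $R$ such that each of them is within $L_1$ distance $R$ of some $u\in S_l(\varphi)$. Then (2), P4 and R1 give
$$\varphi(x_k)\le l+\frac{\delta_k+\omega_\tau(sR)}{s}\qquad\text{for all } s\in(0,1]. \tag{5}$$

(ii) If $\varphi(x_k)\to-\infty$ there is nothing to prove. Otherwise $\inf_k\delta_k=0$, by (i) or by the stopping test. Taking the infimum over $k$ in (5) and then letting $s\to0$ gives $\inf_k\varphi(x_k)\le l$.

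(iii) At the last iteration of the $i$-th run, (5) with $s=1$ gives $\varphi(\hat x_i)\le l+\varepsilon_i+\omega_{\tau_i}(R)$. Hence $\limsup\varphi(\hat x_i)\le l$.

In both parts $l>\inf\varphi$ was arbitrary. ♦

## 4. Extensions and special cases

Nothing in this section is needed for Theorem 3.2. We first recover the variant with inhibited Serious Steps [Fr98 - Theorem 3.24].

**Corollary 4.1:** *assume P5. Keep the current point fixed at $x$, drop R3, and replace the stopping test by $e_k\le\varepsilon$. Then runs with $\tau_i\to\infty$ and $0<\varepsilon_i\to0$ all stop, and their last trial points satisfy $\varphi(\hat y_i)\to\inf\varphi$, whether or not $\varphi$ is f-regular.*

**Proof:** each run stops by Lemma 3.1. At its last iteration, for every $u$,
$$\varphi(\hat y_i)\le\min F_k+\varepsilon_i\le\varphi(u)+D_{\tau_i}(u-x)+\varepsilon_i .$$
The right side tends to $\varphi(u)$. ♦

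There is also a separate result on exact termination for polyhedral functions [Fr98 - Theorem 3.23]. Its statement leaves open some details of the black box and of the Bundle update. We prove it in the following explicit form, and make no claim about other readings. Condition (a) holds when the black box has finitely many possible cuts and aggregation occurs finitely often.

**Theorem 4.2:** *let $\varphi$ be bounded below, let P6 hold, let $\varepsilon=0$, and let every SS move to $y_k$. Suppose that*

*(a) only finitely many distinct cuts ever enter the Bundle;*

*(b) $\ell_k\in\beta_{k+1}$ at every iteration;*

*(c) only finitely many NS remove cuts, and $\varphi_k(y_k)$ strictly increases along the SS that remove cuts.*

*Then the algorithm stops at a minimizer.*

**Proof:** if it stops, then $\delta_k=0$, and optimality follows on dividing (2) by $s$ and letting $s\to0$. Suppose that it does not stop. Let $K$ be the set of SS if this is infinite, and the set of all iterations otherwise. The proof of Theorem 3.2.(i) shows that $\delta_k\to0$ along $K$. For every $r>0$,
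$$r\|z_k\|_\infty-\omega_\tau(r)\le D_{t_k}^*(-z_k)\le\delta_k,$$
so $z_k\to0$ along $K$ by P6. By Observation 2.1, $z_k\in\partial\varphi_k(y_k)$, and by (a) this set is one of finitely many polytopes. It therefore contains $0$ for all large $k\in K$, which means that $\varphi_k(y_k)=\min\varphi_k$.

These minima take finitely many values, so removals cease by (c). The Bundle is then eventually constant, and $e_k=0$ for large $k$ by (b). This contradicts (4) unless there are infinitely many SS. At a sufficiently late SS we have $\varphi(x_{k+1})=\min\varphi_k\le\inf\varphi$. Hence $\delta_{k+1}\le p_{k+1}=\varphi(x_{k+1})-\varphi(y_{k+1})\le0$, and the algorithm stops. ♦

It is remarked in [Fr98] that quadratic terms and trust regions do not need f-regularity, but that the proofs for these cases appear not to extend. Inequality (2) treats both at once, since both have the form $D_t(d)=tD(d/t)$. This scaling is also used for anisotropic Proximal Point methods [LP23].

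**Theorem 4.3:** *let $D_t(d)=tD(d/t)$ with $D(-d)=D(d)$, let P6 hold, let $\varepsilon=0$, and let every SS move to $y_k$. Then the conclusion of Theorem 3.2.(ii) holds without f-regularity. Moreover, R1 can be replaced by the requirement that, if there are infinitely many SS, the sum of their $t_k$ diverges.*

**Proof:** otherwise there are $u$ and $\gamma>0$ such that $\varphi(x_k)\ge\varphi(u)+2\gamma$ for all $k$.

Suppose first that there are finitely many SS. Either the run stops with $\delta_k=0$, or $x_k$ and $t_k$ become constant and $\delta_k\to0$ by (4), which does not use R1. For the final $x$ and $t$, (2) gives $2\gamma\le D_t(s(u-x))/s$ for all $s\in(0,1]$. This contradicts P6.

Now suppose that there are infinitely many SS, and number only these. By (1) and R2, both $\sum\delta_k$ and $\sum D_{t_k}(d_k)$ are finite. Choose $h$ with $\sum_{k\ge h}D_{t_k}(d_k)\le\gamma/2$. By P6 there is $T_h>0$ with $D_{T_h}(u-x_h)\le\gamma/2$. Put $T_{k+1}=T_k+t_k$ for $k\ge h$. Convexity and evenness of $D$ give
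$$D_{T_{k+1}}(u-x_{k+1})\le D_{T_k}(u-x_k)+D_{t_k}(d_k),$$
so $D_{T_k}(u-x_k)\le\gamma$ for all $k\ge h$. With $s_k=t_k/T_{k+1}$, P4 now yields
$$D_{t_k}\big(s_k(u-x_k)\big)=s_kD_{T_{k+1}}(u-x_k)\le s_k\gamma .$$
Thus (2) gives $\gamma s_k\le\delta_k$, and $\sum s_k$ converges. But $T_N\to\infty$, so for every $j\ge h$
$$\sum_{k=j}^{N-1}s_k\ge\frac{T_N-T_j}{T_N}\to1\qquad(N\to\infty),$$
a contradiction. ♦

For quadratic $D$ this conclusion is classical [CL93] [HL93 - Theorem XV.3.2.2]. For Euclidean trust regions with exact subproblems, see [RL26 - Theorem 4.1]. We have not found it in the literature for general even $D$.

Finally, we record which parts of the proof in [Fr98] have been replaced.

- The dual of the minimization problem and Lemmas 2.1-2.6 there, including the sensitivity argument for the value function, give way to the optimality condition in Observation 2.1.
- The successive compactness results and the limit argument for general $D_t$ (Lemmas 3.3, 3.8 and 3.9, Theorems 3.10 and 3.11) become the single paragraph of case (a) in Lemma 3.1. Their consequences (3.12-3.14) become inequality (4).
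- Theorem 3.19, with Observations 3.4-3.5 and Lemma 3.18, and the dual ascent argument for Theorem 3.20 become the two choices $s=1$ and $s\to0$ in (5).
- Convergence under unlimited aggregation, which [Fr98] obtains for the quadratic term from an estimate proved elsewhere, is proved in full in case (b) of Lemma 3.1.

## 5. Conclusions

The convergence theorem for generalized Bundle methods rests on two facts. The model error vanishes when the current point and $t$ stay fixed, and the number $\delta_k$ controls suboptimality through (2). When removals cease, the first fact follows from Dini's theorem, and neither requires dual information.

The argument concerns function values: it gives neither a rate nor convergence of the current points. In it, f-regularity serves only to bound the distance to the comparison point in (2). Theorem 4.3 shows that, for even terms of the form $tD(d/t)$ differentiable at the origin, the stabilization costs of the steps taken can do this job instead.
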